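# Nearly Tight Size Bounds for Linear Models and Monotone Circuits in the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set of $m$ binary strings has at most $m^{\log_2 3}$ compatible patterns, and the set covering model for finding a minimum pattern cover has one column for each of them. We ask whether auxiliary variables can give a much smaller model. We first prove that, for *every* set $P$ of at least two patterns of length $n$, an extended formulation of the convex hull of their incidence vectors needs $|P|/n^{O(\log n)}$ inequalities. We then consider covering models, that is, linear programs in which the strings to be covered enter only as the right-hand side of covering rows and all other constraints are homogeneous. For $(\log_2 m)^2\le\rho\le m^{1/20}$, the worst-case size of the smallest such model with gap $\rho$ is $m^{\log_2 3}(\log\rho/\log m)^{\Theta(\log\rho)}$. Hence the exponent $\log_2 3$ can be lowered exactly when a polynomial gap is accepted. The same exponent is necessary for pricing a column by sums and maxima, and for detecting a large pattern in a truth table by a monotone circuit. The bounds use no complexity assumption, but they concern these models and not arbitrary algorithms.

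## 1. Introduction

Logical Analysis of Data (LAD) explains a binary data set by means of conjunctive rules [1]. A rule is written as a *pattern*, a string over $\{0,1,-\}$ in which the symbol $-$ stands for either bit. For instance, the pattern $1{-}0{-}$ generates $1000$, $1001$, $1100$ and $1101$. A pattern is *compatible* with a set $S$ if it generates only strings of $S$. A basic task is to cover the positive samples with few compatible patterns.

Lancia and Serafini [2] proved that $m$ strings have at most $m^{\log_2 3}\approx m^{1.585}$ compatible patterns. They list these patterns recursively and solve an integer linear programming (ILP) model of set covering type, with one column per pattern. Its linear relaxation is within a factor $1+\ln m$ of the optimum [3], and most of their test instances were solved at the root node. They also tried column generation and found it slower, because the recursion has to be run at each pricing step.

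This leaves two questions. Is there a smaller model with a comparable relaxation? Can a good pattern be found without going through all the patterns?

Counting patterns does not answer them. A set of strings of length $n$ may have $\Omega(3^n/n)$ maximal patterns [4], but a model with many columns often has a compact reformulation. Indeed, a pattern is determined by its lowest and its highest string, and these pairs are the endpoints of the monotone paths of the cube. They can therefore be described by a flow on at most $n2^n$ arcs. We show that no comparable saving is possible for a linear model that has to account for all the strings generated by a pattern.

Our results are the following.

- **Every set of patterns is essentially incompressible.** For any set $P$ of at least two patterns of length $n$, the convex hull of their incidence vectors has no extended formulation with fewer than $|P|/n^{O(\log n)}$ inequalities (Theorem 2).
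- **Size against gap.** For the covering models defined in Section 2, we determine the worst-case saving over $m^{\log_2 3}$ up to a constant power, for all gaps between $(\log_2 m)^2$ and $m^{1/20}$ (Theorem 4). A gap $m^{o(1)}$ requires size $m^{\log_2 3-o(1)}$. For fixed $0<\gamma\le 1/20$, the best size for gap $m^\gamma$ is $m^{\log_2 3-\Theta(\gamma\log(1/\gamma))}$.
- **Pricing.** In the worst case, a linear relaxation or a recursion made of sums and maxima needs size $m^{\log_2 3-o(1)}$ to approximate the maximum weight of a compatible pattern within $m^{o(1)}$ (Theorem 5 and Corollary 1).
- **Detecting a large pattern.** Given a truth table of length $N=2^n$, a monotone circuit needs $N^{\log_2 3-o(1)}$ gates to decide whether some compatible pattern has $\lfloor n/3\rfloor$ symbols $-$ (Theorem 6). This matches the Quine–McCluskey recursion; see [5] for a recent implementation.

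We know of no earlier superlinear lower bounds for these problems in these models.

The link between linear models and nonnegative factorizations is due to Yannakakis [6], and its approximate form to Braun, Fiorini, Pokutta and Steurer [7]. It has led to exponential bounds for the traveling salesman and matching polytopes [8,9]. Here the obvious model is polynomial, so we need a bound that loses only a subpolynomial factor. Kwan, Sauermann and Zhao [10] constructed specific low-dimensional polytopes with this behavior, whereas Theorem 2 applies to every set of patterns. Our main estimate tests a factorization against a linear function of a random objective. This is in the spirit of the hyperplane separation bound used in [9] and of the arguments in [11,12].

The passage from recursions to polyhedra goes back to Martin, Rardin and Campbell [13]. Approximation by such recursions was studied by Jukna and Seiwert [14]. Theorem 6 combines the clique bound of Razborov [15] and Alon and Boppana [16] with a write-once memory code of the kind introduced by Rivest and Shamir [17].

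One could instead look for running-time bounds under a hypothesis of fine-grained complexity. However, refutations of the Exponential Time Hypothesis [18,19] and of the Hyperclique Hypothesis [20] were announced in 2026. This is a further reason to seek unconditional statements.

Section 2 defines the problems and the models, and Section 3 collects three counting facts. Section 4 proves the main estimate, which Section 5 applies to linear models. Section 6 deals with monotone circuits, and Section 7 lists what remains open.

## 2. Basic Definitions

We follow the terminology of [2]. An *$n$-pattern* is a string $p\in\{0,1,-\}^n$. Each symbol $-$ is a *gap*, and $g(p)$ is the number of gaps of $p$. The *span* $S(p)$ consists of the $2^{g(p)}$ binary strings obtained by filling the gaps. For a nonempty set $S\subseteq\{0,1\}^n$, let
$$P(S)=\{p: S(p)\subseteq S\}$$
be the set of compatible patterns. Let $k(S)$ be the largest number of gaps of a pattern in $P(S)$, and let $Q(S)$ be the number of patterns in $P(S)$ with $k(S)$ gaps.

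We write $\chi(D)$ for the incidence vector of a set $D$ of strings, and $\chi(p)$ for $\chi(S(p))$. If $y$ is a vector indexed by strings, then $y(D)=\sum_{x\in D}y_x$ and $y(p)=y(S(p))$. From now on, $\log$ has base 2.

We consider three problems.

- PATTERN COVER MINIMALITY: given $D\subseteq S$, find the least number $\operatorname{cov}(D)$ of patterns in $P(S)$ whose spans cover $D$. In LAD, $D$ is the set of positive samples and $S$ is the complement of the set of negative samples. The case $D=S$ is the problem of [2].
- MAXIMUM PATTERN: given weights $y\in\mathbb R_+^S$, find $\max_{p\in P(S)}y(p)$. This is the pricing problem of column generation; see also [21].
- LARGEST PATTERN: given the truth table of $S$, decide whether $k(S)\ge\lfloor n/3\rfloor$.

The *size* of a linear system is its number of inequalities. Variables and equations are not counted. An *extended formulation* of a polytope is a linear system whose solution set projects linearly onto the polytope.

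A *covering model* for $S$ is a linear program
$$v(D)=\min\{c\cdot z:\ Az\ge\chi(D),\ Bz\ge 0,\ Ez=0\},\qquad D\subseteq S, \tag{1}$$
where the rows of $A$ are indexed by $S$. The real data $c,A,B,E$ may have any signs and may depend on $S$ in any way, but not on $D$. The model has *gap at most* $\rho\ge1$ if
$$v(D)\le\operatorname{cov}(D)\le\rho\,v(D)\qquad\text{for all }D\subseteq S .$$

For instance, take a nonnegative variable of cost 1 for each pattern in $P(S)$, and let $A$ be the incidence matrix. This is the relaxation of the model in [2]. It has size $|S|+|P(S)|$. Its gap is at most $1+\ln|S|$, by Lovász's bound on the ratio between integral and fractional covers [3]. Reformulations by uncapacitated flows also have the form (1).

Some restriction on the way $D$ enters is unavoidable. A model that depends freely on $D$ can simply contain the answer. A model with constant terms, in which $\chi(D)$ may occur with both signs, can evaluate any Boolean circuit on $\chi(D)$.

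Let $L(m,\rho)$ be the least $r$ such that every set of at most $m$ strings, of any length, has a covering model of size at most $r$ and gap at most $\rho$.

We use Farkas' lemma in the following form. If an affine function is nonnegative on a nonempty polyhedron described by a system of size $r$, then on that polyhedron it equals a nonnegative combination of the $r$ slacks and the constant 1.

## 3. Compatible Patterns

The first fact is a weighted form of the bound in [2], and it follows from the same recursion.

**Proposition 1.** *For every $t>0$,*
$$\sum_{p\in P(S)}t^{g(p)}\le |S|^{\log(2+t)} .$$

**Proof.** We use induction on $n$, allowing $S$ to be empty. The case $n=0$ is trivial. Put $\alpha=\log(2+t)>1$. Let $S_0$ and $S_1$ be the sets of suffixes of the strings of $S$ that start with 0 and with 1. Let $a\ge b$ be their sizes, in some order.

A compatible pattern consists of $0$, $1$ or $-$, followed by a pattern compatible with $S_0$, $S_1$ or $S_0\cap S_1$, respectively. Hence the sum is at most $a^\alpha+(1+t)b^\alpha$. By convexity,
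$$(a+b)^\alpha-a^\alpha\ge(2b)^\alpha-b^\alpha=(1+t)b^\alpha. \qquad\square$$

For $n=3k$, the *belt* $B_n$ is the set of strings with at least $k$ and at most $2k$ ones. It is the classical example of a set with many maximal patterns [4].

**Proposition 2.** *We have $k(B_n)=k$. The compatible patterns with $k$ gaps are those with $k$ zeros and $k$ ones, and $Q(B_n)\ge 3^n/(n+1)^2$.*

**Proof.** A pattern with $a$ ones and $g$ gaps is compatible exactly when $a\ge k$ and $a+g\le 2k$. This gives the first two claims. The number $(3k)!/(k!)^3$ is the largest of at most $(n+1)^2$ trinomial coefficients whose sum is $3^n$. □

The next fact says that a pattern has a large overlap with only few patterns of the same size.

**Proposition 3.** *Let $p$ have $k$ gaps, and let $h$ be an integer with $1\le h\le n/2$. The number of patterns $q$ with $k$ gaps and $|S(p)\cap S(q)|>2^{k-h}$ is at most*
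$$\Delta=2^h\left(\frac{en}{2h}\right)^{2h}.$$

**Proof.** Suppose that the intersection has $2^{k-j}$ strings. Then $q$ is obtained from $p$ by filling $j$ gaps and turning $j$ other positions into gaps. Hence the number of patterns $q$ is
$$\sum_{j<h}2^j\binom kj\binom{n-k}j\le 2^h\sum_{i\le 2h}\binom ni\le\Delta. \qquad\square$$

## 4. The Main Estimate

We call a 0/1 vector $y$, indexed by $\{0,1\}^n$, *$k$-thin* if
$$y(q)\le 2^{g(q)-k}+6n\qquad\text{for every $n$-pattern }q. \tag{2}$$
In particular, a $k$-thin vector gives weight at most $6n+1$ to every pattern with at most $k$ gaps.

For $R\ge 1$ put
$$h=\left\lceil\log(1152\,nR^2)\right\rceil,\qquad \Lambda(n,R)=\left(\frac{en}{h}\right)^{2h}.$$
We call $R$ *admissible* if $h\le n/2$. Note that $\Lambda(n,R)=n^{O(\log n)}$ when $R$ is polynomial in $n$, and $\Lambda(n,R)=2^{o(n)}$ when $R=2^{o(n)}$.

A linear model that proves the inequalities $y(p)\le R$ writes their slacks as combinations of a fixed list of nonnegative functions of $p$. The slack is large on the patterns where $y$ happens to be light. However, a function spread over many patterns sees almost exactly the average weight of a random $y$. Many of the functions must therefore be concentrated on few patterns. The next theorem makes this precise.

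**Theorem 1.** *Let $P$ be a set of $Q\ge1$ patterns of length $n$, each with $k$ gaps, and let $R$ be admissible. Let $\pi_1,\dots,\pi_r$ be nonnegative functions on $P$. Suppose that, for every $k$-thin $y$, the function $p\mapsto R-y(p)$ is a nonnegative combination of $\pi_1,\dots,\pi_r$. Then*
$$r\ge Q/\Lambda(n,R).$$

**Proof.** We may assume $r\le 3^n$, since $Q\le 3^n$. After discarding zero functions and rescaling, we may also assume that each $\pi_j$ is a probability distribution on $P$. Admissibility implies $n\ge 2$ and $R\le 4^n$.

Choose the entries of $y$ independently, each equal to 1 with probability $\theta=2^{-k-1}$ and to 0 otherwise. For $p\in P$, the weight $y(p)$ has mean $1/2$ and variance $(1-\theta)/2\ge 1/4$.

*Step 1: $y$ is almost always thin.* For every pattern $q$,
$$\mathbb E\,2^{y(q)}=(1+\theta)^{2^{g(q)}}\le 2^{2^{g(q)-k}}.$$
By Markov's inequality, (2) fails for $q$ with probability at most $2^{-6n}$. There are $3^n$ patterns, so $y$ is $k$-thin except with probability at most $2^{-4n}$.

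*Step 2: the averages of $y$ are almost never light.* Put
$$\pi_j[x]=\sum_{p\in P:\,x\in S(p)}\pi_j(p),\qquad X_j=\sum_{p\in P}\pi_j(p)\,y(p)=\sum_x\pi_j[x]\,y_x,$$
and
$$\sigma_j^2=\theta\sum_x\pi_j[x]^2=\theta\sum_{p,q\in P}\pi_j(p)\pi_j(q)\,|S(p)\cap S(q)|. \tag{3}$$
We have $\mathbb E X_j=1/2$. Since $e^{-u}\le 1-u+u^2/2$ for $u\ge0$, independence gives
$$\mathbb E\,e^{-tX_j}\le \exp\left(-t/2+t^2\sigma_j^2/2\right)\qquad(t\ge0).$$
Take $t=3\sqrt n/\sigma_j$ and apply Markov's inequality. The bound
$$\tfrac12-X_j\le 3\sqrt n\,\sigma_j \tag{4}$$
then fails with probability at most $e^{-9n/2}\le 2^{-6n}$. Thus (4) holds for all $j$, except with probability at most $2^{-4n}$.

*Step 3: choice of $y$.* Define
$$Z=\frac1Q\sum_{p\in P}\left(\tfrac12-y(p)\right)\bigl(R-y(p)\bigr).$$
The expectation of each term is the variance of $y(p)$, so $\mathbb E Z\ge 1/4$. Moreover, $Z\le 4^n$ for every $y$. The exceptional events of Steps 1 and 2 therefore contribute at most $2\cdot 2^{-4n}\cdot4^n\le 1/8$ to $\mathbb E Z$. Hence we can fix a $k$-thin vector $y$ that satisfies (4) for all $j$ and has $Z\ge 1/8$.

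*Step 4: use of the hypothesis.* Write
$$R-y(p)=\sum_j a_j\pi_j(p)\qquad(p\in P)$$
with all $a_j\ge0$. As $y(p)\ge0$, we have
$$\sum_j a_j\le QR,\qquad a_j\max_{p}\pi_j(p)\le R\quad\text{for all }j. \tag{5}$$
In (3), separate the pairs whose intersection has at most $2^{k-h}$ strings from the other pairs. Proposition 3 gives
$$\sigma_j^2\le 2^{-h}+\Delta\max_p\pi_j(p).$$
Together with (5), this yields
$$\sum_j a_j\sigma_j^2\le QR\left(2^{-h}+\frac{r\Delta}{Q}\right).$$
By (4) and the Cauchy–Schwarz inequality,
$$\frac Q8\le QZ=\sum_j a_j\left(\tfrac12-X_j\right)\le 3\sqrt n\sum_j a_j\sigma_j\le 3\sqrt n\,QR\sqrt{2^{-h}+\frac{r\Delta}{Q}} .$$
It follows that
$$2^{-h}+\frac{r\Delta}{Q}\ge\frac1{576\,nR^2}\ge 2\cdot2^{-h}.$$
Therefore $r\ge Q/(2^h\Delta)=Q/\Lambda(n,R)$. □

## 5. ILP Models and Their Relaxations

### 5.1. Exact Formulations

The convex hull of $\{\chi(p):p\in P\}$ has an extended formulation of size $|P|$, with one nonnegative multiplier for each pattern. This is nearly the best possible, whatever structure $P$ may have.

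**Theorem 2.** *Let $n$ be sufficiently large, and let $P$ be any set of at least two $n$-patterns. Every extended formulation of $\operatorname{conv}\{\chi(p):p\in P\}$ has size at least $|P|/n^{7\log n}$.*

**Proof.** Let $r$ be the size of the formulation. We have $r\ge1$, because the polytope is bounded and is not a point. Choose $k$ so that the set $P_k$ of patterns in $P$ with $k$ gaps has at least $|P|/(n+1)$ elements. For each $p\in P_k$, fix a solution $z^p$ that projects onto $\chi(p)$.

Let $y$ be $k$-thin. By (2), the affine function
$$u\mapsto 6n-\sum_x\left(y_x-2^{-k}\right)u_x$$
is nonnegative at $\chi(q)$ for every $q\in P$, and hence on the polytope. Its value at $\chi(p)$, for $p\in P_k$, is $6n+1-y(p)$.

By Farkas' lemma, this function of $p$ is a nonnegative combination of the constant 1 and the $r$ slacks at $z^p$. These $r+1$ functions of $p$ do not depend on $y$. Theorem 1 with $R=6n+1$ gives
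$$2r\ge\frac{|P|}{(n+1)\,\Lambda(n,6n+1)} .$$
Here $h=3\log n+O(1)$, so $\Lambda(n,6n+1)\le n^{6\log n+O(1)}$. □

In particular, the theorem applies to the compatible patterns and to the maximal patterns of any data set.

### 5.2. Covering Models

We now allow the model to be approximate, and we require it to work only for 0/1 right-hand sides.

**Theorem 3.** *Let $S\subseteq\{0,1\}^n$ be nonempty, and suppose that $R=(n+1)(6n+1)\rho$ is admissible. Every covering model for $S$ with gap at most $\rho$ has size at least $Q(S)/(4\Lambda(n,R))$.*

**Proof.** Let $r\ge|S|$ be the size of the model, and put $k=k(S)$. The cone
$$C=\{(z,d):\ Az\ge d,\ Bz\ge0,\ Ez=0,\ d\ge0\}$$
is described by at most $2r$ inequalities. Let $y$ be $k$-thin, and put $T=\{x\in S:y_x=1\}$. We claim that
$$\sum_{x\in T}d_x\le R\,(c\cdot z)\qquad\text{for all }(z,d)\in C. \tag{6}$$

Fix $(z,d)\in C$. The vector $z$ is feasible in (1) for $D=\emptyset$, so $c\cdot z\ge v(\emptyset)=0$. List the entries of $d$ on $T$ as $d_1\ge d_2\ge\cdots$, and let $D_i$ be the set of the first $i$ strings in this order. A compatible pattern covers at most $6n+1$ strings of $T$, so $\operatorname{cov}(D_i)\ge i/(6n+1)$. If $d_i>0$, then $z/d_i$ is feasible in (1) for $D_i$. Hence
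$$\frac{c\cdot z}{d_i}\ge v(D_i)\ge\frac{i}{(6n+1)\rho}.$$
Thus $d_i\le(6n+1)\rho\,(c\cdot z)/i$ for every $i$. Since $\sum_{i\le 2^n}1/i\le n+1$, inequality (6) follows.

For each compatible pattern $p$ with $k$ gaps, let $z^p$ be optimal in (1) for $D=S(p)$. Then $(z^p,\chi(p))\in C$ and $c\cdot z^p\le1$. Write
$$R-y(p)=\bigl(R\,(c\cdot z^p)-y(p)\bigr)+R\,\bigl(1-c\cdot z^p\bigr).$$
By (6) and Farkas' lemma, the first term is a nonnegative combination of the constant 1 and the slacks of $C$ at $(z^p,\chi(p))$. The second term is one more nonnegative function of $p$ that does not depend on $y$. So Theorem 1 applies with at most $2r+2\le4r$ functions. □

### 5.3. Size against Gap

The loss $\Lambda$ in Theorem 3 is of the right kind. A corresponding saving is obtained just by deleting columns at random from the set covering model.

**Theorem 4.** *Let $m$ be sufficiently large, let $(\log m)^2\le\rho\le m^{1/20}$, and put*
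$$W=\left(\frac{\log m}{\log\rho}\right)^{\log\rho}.$$
*Then*
$$\frac{m^{\log 3}}{W^{21}}\ \le\ L(m,\rho)\ \le\ \frac{m^{\log 3}}{W^{1/6}} .$$

**Proof.** Put $\ell=\log m$ and $\lambda=\log\rho$. Then $2\log\ell\le\lambda\le\ell/20$ and $W=(\ell/\lambda)^\lambda$.

*Lower bound.* Let $n$ be the largest multiple of 3 with $n\le\ell$, and take $S=B_n$. Then $|S|\le m$, and Proposition 2 gives
$$Q(S)\ge \frac{m^{\log3}}{27(n+1)^2}.$$
For $R=(n+1)(6n+1)\rho$ we have $h=2\lambda+5\log n+O(1)$. So $\lambda\le h\le5\lambda\le n/2$ for large $m$. Hence $R$ is admissible and
$$\Lambda(n,R)\le(e\ell/\lambda)^{10\lambda}\le W^{20}.$$
Moreover, $108(n+1)^2\le\ell^4\le4^\lambda\le W$ for large $m$. The lower bound now follows from Theorem 3.

*Upper bound.* Let $S$ be any set of at most $m$ strings. Put
$$k_0=\lceil\ell/8\rceil,\qquad s=\lfloor\lambda/2\rfloor,\qquad K=\binom{k_0}{s}.$$
Call a pattern *small* if it has fewer than $k_0$ gaps. By Proposition 1 with $t=1/2$, the number of small compatible patterns is at most $2^{\ell/8}m^{\log(5/2)}\le m^{1.45}$. With $t=1$, the same proposition gives $|P(S)|\le m^{\log3}$.

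Select each set of positions independently with probability $\tau=\min\{1,3\ell/K\}$. Let $G$ consist of the small compatible patterns and of the compatible patterns whose set of gaps is selected.

Let $p\in P(S)$ be a pattern that is not small. Its set of gaps has at least $K$ subsets with $g(p)-s$ elements. The probability that none of them is selected is at most $e^{-3\ell}\le m^{-4}$. If one is selected, filling the other $s$ gaps splits $p$ into $2^s$ patterns of $G$. By the union bound and Markov's inequality, there is therefore a choice for which every compatible pattern is covered by at most $2^s$ patterns of $G$, and
$$|G|\le m^{1.45}+6\ell\, m^{\log 3}/K .$$

Take the set covering relaxation with columns $G$, each of cost $2^{-s}$. The covering property gives $v(D)\le\operatorname{cov}(D)$. By [3],
$$\operatorname{cov}(D)\le 2^s(1+\ln m)\,v(D)\le\sqrt\rho\,\ell\,v(D)\le\rho\,v(D).$$
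So the gap is at most $\rho$, and the size is $|S|+|G|$.

It remains to estimate this size. Since $k_0/s\ge\ell/(4\lambda)\ge\sqrt{\ell/\lambda}$, we have $K\ge(k_0/s)^s\ge W^{1/5}$ for large $m$. The quantity $W$ increases with $\lambda$ in our range. Hence it exceeds every fixed power of $\ell$ for large $m$, and it is at most $20^{\ell/20}\le m^{0.22}$. It follows that
$$m+m^{1.45}+6\ell\,m^{\log3}W^{-1/5}\le m^{\log3}W^{-1/6}. \qquad\square$$

For $\rho=m^\gamma$ we have $W=m^{\gamma\log(1/\gamma)}$, and for $\rho=m^{o(1)}$ we have $W=m^{o(1)}$. Also, $L(m,\rho)$ can only grow when $\rho$ decreases. In the worst case, a covering model with the logarithmic gap of the model in [2] therefore has size at least $m^{\log 3}/2^{O((\log\log m)^2)}$.

### 5.4. Pricing and Penalties

When the varying data enter through the objective function, we can allow arbitrary linear constraints.

A *pricing relaxation* for $S$ with gap at most $\rho$ is a polyhedron in variables $(u,w)$, with $u\in\mathbb R^S$, that has two properties. It contains a point with $u=\chi(p)$ for each $p\in P(S)$. Moreover, all its points satisfy $y\cdot u\le\rho\max_{p\in P(S)}y(p)$ for every $y\ge0$.

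A *pricing recursion* for $S$ is a straight-line program with inputs $y_x$, $x\in S$. Each step takes the sum or the maximum of two earlier values, or multiplies an earlier value by a nonnegative constant. It has gap at most $\rho$ if its output $F$ satisfies
$$\max_{p\in P(S)}y(p)\le F(y)\le\rho\max_{p\in P(S)}y(p)\qquad\text{for all }y\ge0.$$

Finally, consider the covering problem in which a string $x$ may be left uncovered at a penalty $y_x\ge0$. A *penalty relaxation* is a polyhedron in variables $(t,u,w)$. For each $P\subseteq P(S)$, it must contain a point in which $t=|P|$ and $u$ is the incidence vector of the strings covered by $P$. Its bound is the minimum of $t+\sum_x y_x(1-u_x)$. We call it *strong* if, for every $y\ge0$, its bound is at least that of the set covering relaxation
$$t=\sum_{p\in P(S)} z_p,\qquad u_x\le\sum_{p:\,x\in S(p)}z_p,\qquad 0\le u\le1,\qquad z\ge0. \tag{7}$$

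**Theorem 5.** *Let $S\subseteq\{0,1\}^n$ be nonempty, let $\rho\ge1$, and suppose that $R=(6n+1)\rho$ is admissible. Put $M=Q(S)/\Lambda(n,R)$.*

*(a) A pricing relaxation with gap at most $\rho$ has size at least $M-1$.*

*(b) A pricing recursion with gap at most $\rho$ takes at least $(M-|S|-1)/2$ maxima.*

*(c) For $\rho=1$, a strong penalty relaxation has size at least $M-1$.*

**Proof.** Put $k=k(S)$. Let $p$ range over the compatible patterns with $k$ gaps, and let $y$ be $k$-thin. We restrict $y$ to $S$ where needed. Every compatible pattern has weight at most $6n+1$.

(a) The function $R-y\cdot u$ is nonnegative on the polyhedron. Apply Farkas' lemma, evaluate at fixed points with $u=\chi(p)$, and use Theorem 1.

(b) Suppose that the program takes $\mu$ maxima. Introduce a variable for each input and for each step. Require the inputs to be nonnegative, and write sums and multiplications as equations. For each maximum, require the new variable to be at least each of the two arguments. This defines a cone of size $|S|+2\mu$.

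All the operations are monotone. So, at a point of the cone with inputs $y'$, the output variable $w$ satisfies $w\ge F(y')\ge y'(p)$. By Farkas' lemma,
$$w-y'(p)=\pi_0(p)+\sum_{j=1}^{|S|+2\mu}\pi_j(p)\,s_j$$
on the cone, where the $s_j$ are the slacks and the $\pi_j(p)$ are nonnegative. Evaluating at the origin gives $\pi_0(p)=0$.

Now evaluate at the values computed by the program on input $y$, and add the constant $R-F(y)\ge0$. This writes $R-y(p)$ as a nonnegative combination of the functions $\pi_j$ and the constant 1. Theorem 1 gives $|S|+2\mu+1\ge M$.

(c) Every solution of (7) satisfies $y\cdot u\le\sum_p z_p\,y(p)\le Rt$, where the sum is over all of $P(S)$. So the bound of (7) for the penalties $y/R$ is at least $y(S)/R$. The same holds for a strong relaxation, which means that $Rt-y\cdot u$ is nonnegative on it. At a point with $t=1$ and $u=\chi(p)$, this function equals $R-y(p)$. We conclude as in (a). □

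**Corollary 1.** *Let $S=B_n$ and $m=|S|$. Every strong penalty relaxation, and every pricing relaxation with gap $m^{o(1)}$, has size at least $m^{\log3-o(1)}$. Every pricing recursion with gap $m^{o(1)}$ has at least $m^{\log3-o(1)}$ steps.*

**Proof.** Since $m\le2^n$, we have $\Lambda(n,R)=2^{o(n)}$. Proposition 2 then gives $M\ge3^{n-o(n)}$. □

This is a worst-case counterpart of the experience with column generation reported in [2]. On the belt, one pricing step by sums and maxima costs essentially as much as listing all the columns.

## 6. Monotone Circuits for Largest Pattern

LARGEST PATTERN is a monotone Boolean function of the $N=2^n$ bits of the truth table. A pattern with a gap is compatible exactly when both ways of filling that gap are compatible. So one AND gate per pattern, followed by an OR over the patterns with $\lfloor n/3\rfloor$ gaps, gives a circuit with at most $2\cdot3^n$ gates. Throughout, gates are AND and OR gates with two inputs.

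For the lower bound we use the following published result.

**Proposition 4** (Alon and Boppana [16], improving Razborov [15])**.** *For every fixed $q\ge3$, a monotone circuit that decides whether a graph on $M$ vertices has a clique of size $q$ has $\Omega(M^q/(\log M)^q)$ gates.*

A string of length $n$ carries only $n$ bits, whereas we need to store almost $n\log3$ bits in a pattern. We store one part in its lowest string and the other in its highest string. The next proposition is a form of the two-write code for write-once memories [17].

**Proposition 5.** *For large $k$, put $a=\binom{3k}{k}$ and $b=\lfloor\binom{2k}{k}/(5k)\rfloor$. Among the strings of length $3k$, those with $k$ ones can be labeled by $\mathbb Z_a$, and those with $2k$ ones by $\mathbb Z_b$, with the following property. Every pair in $\mathbb Z_a\times\mathbb Z_b$ is the pair of labels of the lowest and the highest string of some pattern with $k$ zeros, $k$ ones and $k$ gaps.*

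**Proof.** Label the strings with $k$ ones bijectively. Label those with $2k$ ones independently and uniformly at random. A string with $k$ ones lies below $\binom{2k}{k}$ strings with $2k$ ones, and a given label is missing from these with probability at most $e^{-5k}$. There are $ab\le2^{5k}$ such events, so with positive probability none occurs. □

**Theorem 6.** *Every monotone circuit for LARGEST PATTERN on truth tables of length $N=2^n$ has at least $N^{\log3-o(1)}$ gates.*

**Proof.** Fix $q\ge3$, and assume first that $n=3kq(q-1)$. Divide the positions into blocks of length $3k$, one for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,q\}$. Use the labels of Proposition 5 in every block, and put $\Gamma=\mathbb Z_a\times\mathbb Z_b$. Note that $|\Gamma|\ge3^{3k}/k^{O(1)}$.

We say that a string *shows* $(i,j)$ if it has $k$ ones in block $(i,j)$ and $2k$ ones in block $(j,i)$. The *value shown* is the element of $\Gamma$ formed by the labels of these two blocks. No string shows both $(i,j)$ and $(j,i)$.

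For each $i$, let $V_i$ be the set of vectors $(s_{ij})_{j\ne i}$ over $\Gamma$ whose entries sum to zero. Any $q-2$ entries can be chosen freely, and they determine the last one. So $V_i$ has $M=|\Gamma|^{q-2}$ elements. Identify each $V_i$ with the vertex set of a given graph $H$ on $M$ vertices, without loops.

Let $S$ consist of the strings $x$ that satisfy the following conditions.

1. Every block of $x$ belongs to $B_{3k}$.
2. For each $i$: if $x$ shows $(i,j)$ for all $j\ne i$, then the values shown sum to zero.
3. For each pair $i\ne j$: if $x$ shows $(i,l)$ and $(j,l)$ for all $l\notin\{i,j\}$, then the vertices of $V_i$ and $V_j$ determined by these values are adjacent in $H$.

For a given $x$, the premise of condition 3 holds for at most one unordered pair. Indeed, suppose that it holds for two distinct pairs. Take $i$ in the first pair only and $i'$ in the second pair only. Then $x$ shows both $(i,i')$ and $(i',i)$, which is impossible. Hence every bit of the truth table of $S$ is either a constant or a single edge variable of $H$.

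We claim that $k(S)\ge n/3$ if and only if $H$ has a clique of size $q$.

By condition 1 and Proposition 2, a compatible pattern with at least $n/3$ gaps has $k$ zeros, $k$ ones and $k$ gaps in each block. Let $p$ be any pattern of this form. Define $s_{ij}\in\Gamma$ by the label of the lowest string of $p$ in block $(i,j)$ and the label of the highest string of $p$ in block $(j,i)$. By Proposition 5, every array $(s_{ij})$ arises from some such $p$.

A string of $S(p)$ that shows $(i,j)$ shows the value $s_{ij}$. Moreover, the blocks can be filled independently. So, for any set of ordered pairs that does not contain two opposite pairs, some string of $S(p)$ shows all of them. The sets of pairs in conditions 2 and 3 are of this kind. Consequently, $p$ is compatible with $S$ exactly when each row $(s_{ij})_{j\ne i}$ belongs to $V_i$ and these $q$ vertices are pairwise adjacent. This proves the claim.

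A monotone circuit for LARGEST PATTERN thus becomes a monotone circuit for clique by substituting constants and variables. By Proposition 4, its number of gates is
$$\Omega\left(\frac{M^q}{(\log M)^q}\right)\ \ge\ \frac{3^{\,n(q-2)/(q-1)}}{n^{O(1)}},$$
where the constants depend on $q$.

For general $n$, use the construction for the largest multiple $n'$ of $3q(q-1)$ with $n'\le n$. Append $\lfloor n/3\rfloor-n'/3$ unrestricted positions, and fix the remaining positions to 0. This changes the bound only by a constant factor. Since $q$ is arbitrary, the theorem follows. □

## 7. Conclusions

The exponent $\log_2 3$ appears in [2] as a count of compatible patterns. We have shown that it is also the worst-case cost of a covering model with subpolynomial gap, of pricing by sums and maxima, and of detecting a large pattern by a monotone circuit. For covering models, arbitrary auxiliary variables save no more, up to a constant power, than a random deletion of columns. For exact formulations, the lower bound holds for every set of patterns.

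These results have limits. They give no lower bound on the running time of general algorithms, and they do not apply to a model built for a single choice of $D$. Theorem 2 is informative only when $|P|$ is larger than $n^{7\log n}$, and we do not know whether this loss can be made polynomial in $n$. It also remains open to find the exact power of $W$ in Theorem 4, and to decide whether semidefinite models can be substantially smaller than linear ones.
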